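# Constraint Decomposition under a Random Shift of an Arbitrary Nonconvex Constraint of Fixed Dimension

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study decomposition methods for the problem

$$\min\{c(x,y):(x,y)\in\Omega,\ y+b\in G\},$$

where $\Omega\subset\mathbb R^{p+n}$ is compact and convex, $c$ is linear, and $G$ is an arbitrary closed subset of $\mathbb R^n$. The number $n$ is fixed and the data are scaled to unit size. For $n\ge2$, an $\varepsilon$-feasible, $\varepsilon$-optimal solution can require on the order of $\varepsilon^{-(n-1)/2}$ convex subproblems.

We show that such behaviour is confined to a small set of shifts $b$. If $b$ is uniform in a ball of radius $\sigma\le1$, the shortest cutting plane certificate has expected size $O(\sigma^{-n}\log^{(n+1)(3n+4)}(1/\varepsilon))$. With probability at least $1-\delta$, a deterministic cutting plane algorithm needs a number of exactly solved subproblems which is polynomial in $\log(1/\varepsilon)$, $1/\sigma$ and $1/\delta$. These bounds do not depend on $p$, $\Omega$ or $G$, and require neither smoothness nor a constraint qualification.

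**Key words:** Global optimization, decomposition, cutting plane algorithms, smoothed analysis, optimality certificates, Macbeath regions.

## 1. Introduction

Let $\Omega$ be a compact convex set in $\mathbb R^{p+n}$, $c$ a linear function, and $G$ a closed set in $\mathbb R^n$. For $b\in\mathbb R^n$ consider

$$(P_b)\qquad v(b)=\min\{c(x,y):(x,y)\in\Omega,\ y+b\in G\},$$

with $v(b)=\infty$ if there is no feasible point.

Horst and Thoai (1994) treated the case where $G$ is the complement of an open convex set. This covers separated d.c. objectives and multiplicative constraints $\prod_i g_i(x)\le1$. In the latter example, $b$ changes only the constant terms of the factors. A general $G$ can also express any number of nonconvex equations, inequalities and integrality conditions on $y$.

The algorithms of Horst and Thoai restrict the global search to the $y$-space. Their aim was to solve large problems having few nonconvex variables. In the worst case this cannot be done efficiently at high accuracy: minimizing $y_1y_2$ over a polyhedron is already NP-hard (Matsui, 1996). Accordingly, the known worst-case bounds for problems of low rank are powers of $1/\varepsilon$ (cf., e.g., Vavasis, 1992; Mittal and Schulz, 2013; Pirani, 2026). For general $G$, there are bounds on certificates and oracle calls in terms of the Helly number of $G$ (Basu et al., 2017; Basu and Oertel, 2017). That number is infinite even for the complement of a disc.

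We therefore ask how many shifts $b$ can be difficult. This is a question of smoothed analysis (Spielman and Teng, 2004). The closest earlier result we know is that of Kelner and Nikolova (2007). They minimize a quasi-concave function of low rank in expected polynomial time after a random rotation, over an integral polytope with polynomially bounded vertices. Cortild and Cartis (2026) analyse local methods under random quadratic perturbations. Neither work covers general convex data coupled to a nonconvex constraint.

Our answer holds for all $\Omega$ and $G$ at once. Fix $n$, let $B$ be the closed Euclidean unit ball of $\mathbb R^n$, and let $m(b)$ be the least number of cuts in a certificate for $(P_b)$ at accuracy $\varepsilon$. In Section 2 we define these certificates and prove

$$\int_B m(b)\,db\le C\log^{(n+1)(3n+4)}(1/\varepsilon).$$

In Section 3 we give a cutting plane algorithm which solves $(P_b)$ with $O\big(((1+m(b))\log(1/\varepsilon))^{n+3}\big)$ subproblems. Together these results give a polynomial smoothed bound in the sense of Beier and Vöcking (2006), although only $n$ numbers are perturbed. Section 4 shows that, for $n\ge2$, a power of $1/\sigma$ and a factor $\log(1/\varepsilon)$ are necessary, and that a random objective cannot replace the random shift.

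The following assumptions are in force throughout:

$$\begin{aligned}&(i)\quad \Omega\ne\emptyset,\text{ and } \|y\|\le1,\ 0\le c(x,y)\le1\text{ on }\Omega,\\&(ii)\quad b\in B\text{ and }0<\varepsilon\le1/4.\end{aligned}\tag{1.1}$$

The bounds in $(i)$ are a choice of scale. An *$\varepsilon$-solution* is a point $(x,y)\in\Omega$ with

$$\operatorname{dist}(y+b,G)\le\varepsilon,\qquad c(x,y)\le v(b)+\varepsilon.$$

To *solve* $(P_b)$ means to return an $\varepsilon$-solution or to report correctly that $(P_b)$ is infeasible. We count subproblems, each solved exactly, and do not analyse bit complexity. The letter $C$ denotes positive constants depending only on $n$.

## 2. Optimality Certificates

### 2.1. The Value Function

Put $d=n+1$. Points of $\mathbb R^d$ are written $(y,z)$, and $\pi(y,z)=y$. Let $B_d$ be the closed unit ball of $\mathbb R^d$, and write $K_s=K+sB_d$ for a set $K\subset\mathbb R^d$. Volume is denoted by $|\cdot|$.

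We eliminate the convex variables through the regularized value function

$$f(y)=\min_{(x,y')\in\Omega}\Big\{c(x,y')+\frac3\varepsilon\|y-y'\|\Big\}+\frac\varepsilon2\|y\|^2.\tag{2.1}$$

The first term is nonnegative, convex and $(3/\varepsilon)$-Lipschitz. We have $f(y)\le c(x,y)+\varepsilon/2$ on $\Omega$, and $f(y)\le2$ implies $y\in2B$. Define

$$w(b)=\min\big\{2,\ \inf\{f(y):y+b\in G\}\big\},\qquad H_b=(G-b)\times(-\infty,w(b)].$$

Then $w(b)\le v(b)+\varepsilon/2$, and $z\le f(y)$ on $H_b$. The points which a cutting plane method must remove form the set

$$T_b=\{(y,z)\in H_b\cap W^0:\ f(y)>z+\varepsilon/2\},\qquad W^0=2B\times[0,2].$$

Put $\rho_0=\big(\varepsilon^3/(120\cdot6^d)\big)^2$. A *certificate* for $b$ is a finite set of affine functions $\ell\le f$, with coefficients at most $39/\varepsilon$ in absolute value, such that every $(y,z)\in T_b$ satisfies

$$\ell(y)\ge z+\rho_0\tag{2.2}$$

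for at least one of them. In particular, the maximum of these functions and $0$ is at least $w(b)-\varepsilon/2$ on $2B\cap(G-b)$. Let $m(b)$ be the least size of a certificate.

**THEOREM 2.1.** *Under (1.1), for every closed set $G\subset\mathbb R^n$ there is a finite measurable function $\bar m\ge m$ on $B$ such that*

$$\int_B\bar m(b)\,db\le C\log^{\kappa}(1/\varepsilon),\qquad\kappa=(n+1)(3n+4).$$

The proof occupies the rest of this section. It uses $G$ only through the following *exchange property*. If $r\in H_b$, $r'\in H_{b'}$ and $\pi(u)=b'-b$, then

$$r'+u\in H_b\qquad\text{or}\qquad r-u\in H_{b'}.\tag{2.3}$$

Indeed, the first alternative holds if the last coordinate of $u$ is at most $w(b)-w(b')$, and the second holds otherwise.

### 2.2. Covering by Macbeath Regions

For a convex body $K\subset\mathbb R^d$ and $q\in K$ let

$$M(q)=\{a:q+a\in K,\ q-a\in K\}.$$

The sets $q+M(q)$ were introduced by Macbeath (1952). Their use for economical coverings goes back to Ewald, Larman and Rogers (1970). Bárány and Matoušek (2005) applied such coverings to randomly placed lattices. We need three elementary facts.

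**(M1)** For a convex combination of points of $K$, $M(\sum\theta_iq_i)\supset\sum\theta_iM(q_i)$.

**(M2)** If $q'\in K$ and $q'-q\in RM(q)$, then $M(q')\subset(1+R)M(q)$. If moreover $R\le1$, then $M(q')\supset(1-R)M(q)$.

**(M3)** If $M=-M$ is a convex body, $R>0$ and $a\notin RM$, then $|M+[-a,a]|\ge(1+R)|M|$.

Fact (M1) follows from convexity. For (M2), write $q'=q+Ra$ and apply (M1) to

$$q=\frac{q'+R(q-a)}{1+R}\qquad\text{and}\qquad q'=(1-R)q+R(q+a).$$

For (M3), every chord of $M$ parallel to $a$ has length at most $2\|a\|/R$, and adding the segment lengthens it by $2\|a\|$.

For a bounded set $A\subset\mathbb R^n$ and a convex body $K\subset\mathbb R^d$ put

$$\nu(A,K)=|A+\pi(\operatorname{int}K)|.$$

The set being measured is open, so $A$ need not be measurable. The quantity $\nu$ is monotone and translation invariant in $K$. If $M=-M$ and $R\ge1$, the usual packing argument covers $R\pi(\operatorname{int}M)$ by at most $(3R)^n$ translates of $\pi(\operatorname{int}M)$. Hence

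$$\nu(A,RM)\le(3R)^n\nu(A,M).\tag{2.4}$$

The next lemma says that, on average over $b$, the part of $H_b$ lying slightly inside $K$ is covered by few regions which have points of $H_b$ near their centres. Its proof uses (2.3) in the manner of the no-crossing argument of optimal transport (cf. McCann, 1997).

**LEMMA 2.2.** *Let $K\subset\mathbb R^d$ be a convex body of diameter at most $6$, let $A\subset B$, and let $0<\rho\le1/4$. There are finitely many points $q_i\in K$, with $M_i:=M(q_i)\supset(\rho/2)B_d$, and sets $A_i\subset A$ with the following properties.*

**a.** *If $b\in A$, $\xi\in H_b$ and $\xi+\rho B_d\subset K$, then there are an index $i$ with $b\in A_i$ and a point $r\in H_b\cap(q_i+\frac12M_i)$ such that*

$$\xi-r\in M(r),\qquad M(\xi)\subset2M(r).$$

**b.** $\displaystyle\sum_i\nu(A_i,M_i)\le C\log^{3d}(1/\rho)\,\nu(A,K)$.

*Proof.* Put $T=\lceil d\log_2(6/\rho)\rceil$ and $\tau=1/(12T)$. Then

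$$(1-6\tau)^d\ge(1-6\tau)^T\ge1/2.$$

*The points $q_i$.* Let $K'=\{q\in K:M(q)\supset(\rho/2)B_d\}$. Choose a maximal family of points $q_i\in K'$ for which the sets $q_i+(\tau/4)M_i$ are pairwise disjoint. It is finite by comparison of volumes.

For $r\in K'$, the set $r+(\tau/4)M(r)$ meets some $q_i+(\tau/4)M_i$. Applying (M2) at a common point gives

$$(1-\tau/4)M(r)\subset(1+\tau/4)M_i.$$

Thus $M(r)\subset2M_i$, and $r\in q_i+\tau M_i$.

*The sets $A_i$.* Call $r\in H_b\cap\operatorname{int}K$ *terminal for $b$* if there is no point

$$\tilde r\in H_b\cap\big((1-6\tau)r+6\tau K\big)\quad\text{with}\quad|M(\tilde r)|\ge2|M(r)|.\tag{2.5}$$

Let $A_i$ consist of those $b\in A$ for which $q_i+\tau M_i$ contains a point terminal for $b$.

To prove part a, start at $\xi$ and move from $r$ to a point $\tilde r$ as in (2.5) for as long as possible. Initially the region contains $\rho B_d$, and it always lies in $3B_d$. So a terminal point $r$ is reached after at most $T$ moves.

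Since $(1-6\tau)^T\ge1/2$, we have $r\in\frac12\xi+\frac12K$. This gives $\xi-r\in M(r)$ and, by (M1), $M(\xi)\subset2M(r)$. In particular $r\in K'$. Hence $r\in q_i+\tau M_i$ for some $i$, and $b\in A_i$.

*Exchange.* For part b consider the open sets

$$O_i=A_i+\pi\big((1-3\tau)q_i+\tau\operatorname{int}M_i\big).$$

They all lie in $A+\pi((1-3\tau)\operatorname{int}K)$, whose volume is at most $\nu(A,K)$. We bound their overlap.

Suppose that $O_i$ meets $O_j$. Then there are $b\in A_i$, $b'\in A_j$, $a\in M_i$ and $a'\in M_j$ such that

$$u=(1-3\tau)(q_i-q_j)+\tau(a-a')$$

satisfies $\pi(u)=b'-b$. Choose $r=q_i+\tau e$ terminal for $b$ and $r'=q_j+\tau e'$ terminal for $b'$, with $e\in M_i$ and $e'\in M_j$. By (2.3), after interchanging $i$ and $j$ if necessary, $\tilde r=r'+u$ belongs to $H_b$. Expanding gives

$$\tilde r=(1-6\tau)r+2\tau\Big(q_i+\frac{a-(1-6\tau)e}2\Big)+2\tau\Big(q_j+\frac{e'-a'}2\Big)+2\tau\,\frac{q_i+q_j}2.$$

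The three points with coefficient $2\tau$ lie in $K$. Hence $\tilde r\in(1-6\tau)r+6\tau K$. By (M1),

$$M(\tilde r)\supset(1-6\tau)\big(M(r)+[-\tau(q_j-q_i),\tau(q_j-q_i)]\big).$$

If $\tau(q_j-q_i)\notin3M(r)$, then (M3) gives $|M(\tilde r)|\ge2|M(r)|$, although $r$ is terminal. Since $M(r)\subset(1+\tau)M_i$, we conclude that

$$q_j-q_i\in(4/\tau)M_i.\tag{2.6}$$

Thus, whenever $O_i$ meets $O_j$, relation (2.6) holds for at least one of the two orders of the indices.

*Counting.* Divide the indices into at most $T+1$ classes, in each of which the volumes $|M_i|$ differ by a factor at most $2$. Fix $i$, and let $j$ in the same class satisfy (2.6). By (M2),

$$q_j+(\tau/4)M_j\subset q_i+(5/\tau)M_i.$$

The sets on the left are disjoint and have volume at least $\frac12(\tau/4)^d|M_i|$. So there are at most $2(20/\tau^2)^d$ such indices $j$.

Among the indices of one class whose sets contain a given point, at least half of all ordered pairs satisfy (2.6). Therefore no point belongs to more than $4(T+1)(20/\tau^2)^d$ sets $O_i$. By (2.4),

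$$\sum_i\nu(A_i,M_i)\le(3/\tau)^n\sum_i|O_i|\le CT^{\,n+1+2d}\,\nu(A,K).$$

This proves part b, because $n+1=d$. □

### 2.3. Reduction of the Dimension

We want to cover points of $H_b$ by convex sets disjoint from a given convex set $E$, since each such set is removed by one cut. Lemma 2.2 does not yet do this, because its regions may meet $E$.

However, a region centred near the boundary of $E$ is thin in some direction. We slice it, replace each slice of $E$ by a cylinder in that direction, and repeat. The cylinder may contain points of $H_b$, so the induction needs a second alternative.

**LEMMA 2.3.** *Let $E\subset\mathbb R^d$ be a closed convex set, possibly empty, with $E+U=E$ for a linear subspace $U$ of codimension $k$. Let $W$ be a nonempty compact convex set of diameter at most $5$, let $A\subset B$, and let $0<\rho\le1/4$.*

*Then there are finitely many pairs $(D,O)$, with $D\subset W\setminus E$ compact and convex and $O\subset\mathbb R^n$ open, such that*

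$$\sum|O|\le C\log^{k(3d+1)}(1/\rho)\,\nu(A,W_{2\rho}),\tag{2.7}$$

*and for every $b\in A$ and $\xi\in H_b\cap W$ at least one of the following holds:*

(I) *$\xi\in D$ and $b\in O$ for one of the pairs;*

(II) *there is $r\in H_b$ such that both points $r\pm6^{-k}(\xi-r)$ belong to $E_{2\rho}\cap W_{2\rho}$.*

*Proof.* If $E\cap W=\emptyset$, take $D=W$ and let $O$ be a translate of $A+\pi(\operatorname{int}W_{2\rho})$ containing $A$. So assume $E\cap W\ne\emptyset$.

We use induction on $k$. If $k=0$, then $E=\mathbb R^d$ and (II) holds with $r=\xi$. Let $k\ge1$ and put $\Lambda=6^{k-1}$.

*Construction.* Let $J$ be the least integer with $2^J\rho\ge5$. For each $s\in\{2\rho,4\rho,\dots,2^J\rho\}$ apply Lemma 2.2 to

$$K=E_{2s}\cap W_{2\rho},$$

with the given $A$ and $\rho$. Call an index $i$ *deep* if $q_i+6sB_d\subset E$, and *shallow* otherwise.

For a shallow index, separation gives a unit vector $u$ with $\langle u,e-q_i\rangle\le6s$ for all $e\in E$. This vector is orthogonal to $U$. Since $q_i+M_i\subset E_{2s}$ and $M_i=-M_i$, we have $|\langle u,a\rangle|\le8s$ on $M_i$. Hence $q_i+5\Lambda M_i$ is covered by $320\Lambda$ closed slabs $S$ with normal $u$ and width $s/4$. For each slab put

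$$E'=(E\cap S)+\mathbb Ru,\qquad W'=W\cap S\cap(q_i+5\Lambda M_i),\qquad\rho'=\rho/12.$$

The set $E'$ is convex and invariant under $U+\mathbb Ru$. It is closed because $S$ has finite width.

If $W'\ne\emptyset$, apply the induction hypothesis to $(E',W',A_i,\rho')$. Collect all the resulting pairs $(D,O)$. Each $D$ lies in $S$ and misses $E'$, so it misses $E$.

*The volume bound.* Since $M_i\supset(\rho/2)B_d$, we have $W'_{2\rho'}\subset q_i+6\Lambda M_i$. By (2.4),

$$\nu(A_i,W'_{2\rho'})\le C\nu(A_i,M_i).$$

Sum the inductive bounds over the slabs, then over $i$ using Lemma 2.2b, and finally over the $J\le C\log(1/\rho)$ values of $s$. This gives (2.7).

*The alternatives.* Fix $b\in A$ and $\xi\in H_b\cap W$. Consider the statement

$$Q(s):\quad\text{there is }r_0\in H_b\text{ with }r_0\pm(\xi-r_0)/\Lambda\in E_s\cap W_\rho.$$

Since $W\subset E_5$, statement $Q(2^J\rho)$ holds with $r_0=\xi$. By convexity, $Q(\rho)$ implies (II). It therefore suffices to show, for each $s$ in our list, that $Q(s)$ implies (I), (II) or $Q(s/2)$.

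Assume $Q(s)$, and take all regions with respect to the corresponding body $K$. Then $r_0+\rho B_d\subset K$ and $\xi-r_0\in\Lambda M(r_0)$. Lemma 2.2a, applied to $r_0$, gives an index $i$ with $b\in A_i$ and a point $r\in H_b\cap(q_i+\frac12M_i)$ such that

$$\xi-r\in(1+2\Lambda)M(r)\subset3\Lambda M(r).\tag{2.8}$$

By (M2), $M(r)\subset\frac32M_i$. Hence $\xi\in q_i+5\Lambda M_i$.

Suppose that $i$ is deep. We have $r\in\frac12q_i+\frac12K$, so (2.8) gives

$$r\pm\frac{\xi-r}{6\Lambda}\in\tfrac12r+\tfrac12K\subset\tfrac14q_i+\tfrac34K.$$

The last set lies in $K\subset W_{2\rho}$. It also lies in

$$\tfrac14q_i+\tfrac34E_{2s}=\tfrac14(q_i+6sB_d)+\tfrac34E\subset E.$$

Thus (II) holds.

Suppose that $i$ is shallow. Then $\xi$ belongs to one of the sets $W'$ constructed for $i$. The induction hypothesis gives either (I) or a point $r_1\in H_b$ with

$$r_1\pm(\xi-r_1)/\Lambda\in E'_{2\rho'}\cap W'_{2\rho'}.$$

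A point of this intersection is within $2\rho'$ of $S$. It is also within $2\rho'$ of some $e+tu$ with $e\in E\cap S$. It follows that $|t|\le s/4+4\rho'$, so the distance of the point from $E$ is at most

$$s/4+6\rho'=s/4+\rho/2\le s/2.$$

Since $W'_{2\rho'}\subset W_\rho$, statement $Q(s/2)$ holds. □

### 2.4. Construction of the Cuts

The quadratic term in (2.1) now serves to exclude alternative (II).

*Proof of Theorem 2.1.* Put $\rho=\rho_0$ and $\Lambda=6^d$. Apply Lemma 2.3 with

$$E=(\operatorname{epi}f)_\rho,\qquad W=W^0,\qquad A=B,\qquad k=d.$$

Let $\bar m(b)$ be the number of pairs $(D,O)$ with $b\in O$. Since $d(3d+1)=\kappa$ and $\log(1/\rho)\le C\log(1/\varepsilon)$, inequality (2.7) gives the required bound on its integral.

We first show that (II) is impossible for $\xi=(y,z)\in T_b$. Put $g(y,z)=f(y)-z$. The function $f$ is $(4/\varepsilon)$-Lipschitz on $4B$, and $g$ is $(5/\varepsilon)$-Lipschitz on $4B\times\mathbb R$.

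Suppose that (II) holds, and write $r_\pm=r\pm(\xi-r)/\Lambda$. These points are within $3\rho$ of $\operatorname{epi}f$, whereas $r\in H_b$. Thus

$$g(r_\pm)\le15\rho/\varepsilon,\qquad g(r)\ge0.$$

With $t=\|y-\pi r\|$, the quadratic term in (2.1) gives

$$\frac\varepsilon2\,\frac{t^2}{\Lambda^2}\le\frac{g(r_+)+g(r_-)}2-g(r)\le\frac{15\rho}\varepsilon.$$

So $t\le\Lambda\sqrt{30\rho}/\varepsilon$. From $\xi=\Lambda r_+-(\Lambda-1)r$ we obtain

$$\begin{aligned}g(\xi)&=[f(y)-f(\pi r)]-\Lambda[f(\pi r_+)-f(\pi r)]+\Lambda g(r_+)-(\Lambda-1)g(r)\\&\le\frac{8t}\varepsilon+\frac{15\Lambda\rho}\varepsilon\le\frac{60\Lambda\sqrt\rho}{\varepsilon^2}=\frac\varepsilon2.\end{aligned}$$

This contradicts $\xi\in T_b$. Hence $T_b$ is covered by the $\bar m(b)$ sets $D$ with $b\in O$.

It remains to remove each nonempty $D$ by one cut. Take a nearest pair of points of $D$ and $\operatorname{epi}f$, the latter being $(\hat y,f(\hat y))$. Their distance exceeds $\rho$. It is at most $5$, because $W^0$ meets $\operatorname{epi}f$.

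The supporting hyperplane normal to the segment joining this pair is the graph of

$$\ell(y)=f(\hat y)+\langle h,y-\hat y\rangle,\qquad h\in\partial f(\hat y).$$

Every point of $D$ lies below this hyperplane at distance at least $\rho$, so (2.2) holds on $D$. Finally, $\|\hat y\|\le7$ and $0\le f(\hat y)\le7$. Therefore

$$\|h\|\le3/\varepsilon+7\varepsilon\le5/\varepsilon,\qquad|\ell(0)|\le7+35/\varepsilon\le39/\varepsilon.$$

Thus $m(b)\le\bar m(b)$. □

## 3. A Cutting Plane Algorithm

### 3.1. The Algorithm

Theorem 2.1 gives a short certificate without telling us how to find it. We use an ordinary master problem in the variables $(y,z)$, together with a rule for selecting cuts which competes with every certificate.

Identify an affine function on $\mathbb R^n$ with its coefficient vector in $\mathbb R^d$. The functions which cut off a point $(y,z)$ form the open halfspace

$$V(y,z)=\{\ell:\ell(y)>z\}.$$

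The algorithm maintains a measure $\mu$ on the space of cuts. It increases the weight of cuts which would be useful and discards cuts found to be invalid.

The doubling of weights is taken from Clarkson (1993) and from the online set cover method of Alon et al. (2009). Centerpoint queries were used by Har-Peled, Jones and Rahul (2021) for a related separation problem in low dimensions.

We use two known results.

- Every finite, compactly supported, absolutely continuous measure on $\mathbb R^d$ has a *centerpoint*: each closed halfspace containing this point carries at least the fraction $1/(d+1)$ of the mass (Grünbaum, 1960).
- Suppose that sets from a class of VC dimension $h$ have pairwise symmetric differences of probability at least $\eta$. Then there are at most $e(h+1)(2e/\eta)^h$ of them (Haussler, 1995). For halfspaces of $\mathbb R^d$, $h=d+1$.

**ALGORITHM 1.**

**Initialization**

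Set $\mathcal L\leftarrow\emptyset$. Let $\mu$ be the uniform probability measure on $[-40/\varepsilon,40/\varepsilon]^d$.

**Iteration**

1. Solve the master problem
$$\min\{z:(y,z)\in W^0,\ y+b\in G,\ \ell(y)\le z\ \ (\ell\in\mathcal L)\}.\tag{3.1}$$
**If** it is infeasible, **stop** and report that $(P_b)$ is infeasible. Otherwise let $(y,z)$ be an optimal solution.

2. Evaluate $f(y)$, obtaining a minimizer $(x,y')$ in (2.1). **If** $f(y)\le z+\varepsilon/2$, **stop** and return $(x,y')$.

3. **While** $\mu(V(y,z))<1$, double $\mu$ on $V(y,z)$.

4. Let $\ell$ be a centerpoint of the restriction of $\mu$ to $V(y,z)$. Compute a minimizer $\hat y$ of $f-\ell$ on $2B$.

5. **If** $\ell(\hat y)>f(\hat y)$, set $\mu$ to zero on $V(\hat y,f(\hat y))$ and return to Step 3. **Else** add $\ell$ to $\mathcal L$ and return to Step 1.

By a *subproblem* we mean a master problem or one of the convex programs in Steps 2 and 4. Only the master problem involves $G$, and it has $n+1$ variables. The updates of $\mu$ and the centerpoints are computed in $\mathbb R^{n+1}$ without further access to $\Omega$ or $G$.

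### 3.2. Convergence

**THEOREM 3.1.** *Under (1.1), Algorithm 1 solves $(P_b)$ with at most*

$$C\big((1+m(b))\log(1/\varepsilon)\big)^{n+3}$$

*subproblems, for every choice of minimizers and centerpoints.*

*Proof.* Every accepted cut satisfies $\ell\le f$ on $2B$. Hence $(y,f(y))$ is feasible for (3.1) whenever $y+b\in G$ and $f(y)\le2$. It follows that a report of infeasibility is correct, and that every master solution has $z\le w(b)$.

If the algorithm stops in Step 2, then

$$c(x,y')+(3/\varepsilon)\|y-y'\|\le w(b)+\varepsilon/2\le\min\{3,\ v(b)+\varepsilon\}.$$

So $(x,y')$ is an $\varepsilon$-solution. If it does not stop there, then $(y,z)\in T_b$.

*Doublings.* Fix a certificate $\ell_1,\dots,\ell_m$ with $m=m(b)$. Let $\Gamma_i$ be the ball of radius $\rho_0/8$ about the function $\ell_i-\rho_0/2$ in coefficient space. It lies in the initial cube and has initial mass at least $(\rho_0\varepsilon)^d/C$. Each $\ell\in\Gamma_i$ satisfies

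$$\ell_i-\rho_0<\ell<\ell_i\le f\qquad\text{on }2B.$$

Therefore Step 5 never removes mass from $\Gamma_i$.

By (2.2), every halfspace $V(y,z)$ used in Step 3 contains some $\Gamma_i$. Each doubling thus doubles the mass of a ball $\Gamma_i$ whose mass was less than $1$. The total number $T$ of doublings consequently satisfies

$$T\le Cm\log(1/\varepsilon).\tag{3.2}$$

*Rejected cuts.* A doubling adds less than $1$ to the total mass. So the initial mass and all mass ever added amount to at most $1+T$.

When $\ell$ is rejected, the open halfspace $V(\hat y,f(\hat y))$ contains a closed halfspace containing $\ell$. By the centerpoint property, Step 5 removes mass at least $1/(d+1)$. Hence there are at most $(d+1)(1+T)$ rejections, and $\mu$ changes at most $C(1+T)$ times.

*Accepted cuts.* Consider two cuts accepted during a period in which $\mu$ does not change. Let $V$ and $V'$ be the halfspaces of their master solutions, in this order, and let $\ell$ be the first cut.

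The second master solution satisfies the cut $\ell$. Thus $\ell$ belongs to the complement of $V'$, which is a closed halfspace. Since $\ell$ is a centerpoint on $V$ and $\mu(V)\ge1$,

$$\mu(V\setminus V')\ge1/(d+1).$$

Normalize $\mu$ and apply Haussler's bound with $\eta=1/((d+1)(1+T))$. At most $C(1+T)^{d+1}$ cuts are accepted in this period.

Summing over the periods gives at most $C(1+T)^{d+2}$ subproblems. Now use (3.2). □

Combining the two theorems gives the main result.

**THEOREM 3.2.** *Let $\Omega$, $c$ and $\varepsilon$ satisfy (1.1), let $G\subset\mathbb R^n$ be any closed set, and let $0<\delta<1$. Let $b$ be uniformly distributed in $\sigma B$, where $0<\sigma\le1$. With probability at least $1-\delta$, Algorithm 1 solves $(P_b)$ with at most*

$$C\left(\frac{\log^{\kappa+1}(1/\varepsilon)}{\delta\,\sigma^n}\right)^{n+3}$$

*subproblems. Here $\kappa=(n+1)(3n+4)$, and $C$ depends only on $n$. The answer is correct for every $b\in B$.*

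*Proof.* By Theorem 2.1, the expectation of $\bar m(b)$ is at most $C\sigma^{-n}\log^\kappa(1/\varepsilon)$. Apply Markov's inequality and Theorem 3.1. □

**COROLLARY.** *Fix $\Omega$, $c$ and $G$ as above. For almost every $b\in B$ there is a constant $C_b$ such that, for all integers $j\ge2$, Algorithm 1 solves $(P_b)$ to accuracy $2^{-j}$ with at most $C_b\,j^{(\kappa+3)(n+3)}$ subproblems.*

*Proof.* Let $\bar m_j$ be the function of Theorem 2.1 for $\varepsilon=2^{-j}$. The series $\sum_j j^{-\kappa-2}\bar m_j(b)$ has a finite integral over $B$, so it converges almost everywhere. For such $b$, apply Theorem 3.1. □

## 4. Illustrative Examples

The following examples have a single reverse convex constraint, and so belong to the class of Horst and Thoai (1994). Let $n\ge2$ and

$$G=\{y:\|y\|\ge1/2\}.$$

We consider deterministic algorithms which learn about $\Omega$ only by submitting a finite convex function and receiving a minimizer over $\Omega$. They must be correct for every $\Omega$ satisfying (1.1) and every choice of minimizers. Algorithm 1 is of this type: in Step 4 one first minimizes over $y\in2B$.

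### 4.1. Dependence on the Size of the Shift

Take $p=1$, $c(x,y)=x$ and $\Omega=\{(x,y):\|y\|\le x\le1\}$. The proof below adapts the classical argument of covering a sphere by caps.

**THEOREM 4.1.** *Let $0<\sigma\le1/8$ and $0<\varepsilon\le\sigma/16$. On this instance, every algorithm of the above type needs at least*

$$C^{-1}\sigma^{-(n-1)/2}\log(\sigma/\varepsilon)$$

*convex subproblems for each $b\in\sigma B$. For $b=0$ it needs at least $C^{-1}\varepsilon^{-(n-1)/2}$.*

*Proof.* We have $v(b)=1/2-\|b\|$, and every $\varepsilon$-solution has cost at least $v(b)-\varepsilon$. Put $t=v(b)-3\varepsilon$. For a unit vector $u$ let

$$\omega_u=(t,\ u/2-b),\qquad\Omega_u=\operatorname{conv}(\Omega\cup\{\omega_u\}).$$

The set $\Omega_u$ satisfies (1.1) and has optimal value at most $t$. A correct output for $\Omega$ is therefore incorrect for $\Omega_u$.

For each answer $\omega$ obtained on $\Omega$, the optimality condition gives a subgradient $h$ of the submitted function with $\langle h,\cdot-\omega\rangle\ge0$ on $\Omega$. If $\omega_u$ satisfies this inequality, the answer is also valid for $\Omega_u$. So every $\omega_u$ must violate one of these inequalities.

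The slice of $\Omega$ at $x=t$ is the ball $tB$. Hence, for each inequality, there is a unit vector $a$ such that all violating $u$ satisfy $\langle a,u/2-b\rangle>t$. Write $b=\|b\|e$ with $\|e\|=1$. The last inequality implies

$$\|u-a\|^2<12\varepsilon+2\|b\|\,\|a-e\|^2\le R(a)^2,\tag{4.1}$$

where $R(a)=(12\varepsilon+2\sigma\|a-e\|^2)^{1/2}$.

The function $R$ is $\frac12$-Lipschitz, so $R(u)\ge R(a)/2$ on the cap (4.1). The surface integral of $R^{-(n-1)}$ over this cap is thus at most $C$.

On the other hand, $R(u)^2\le14\sigma\|u-e\|^2$ whenever $\|u-e\|\ge\sqrt{\varepsilon/\sigma}$. The integral over the whole sphere is therefore at least

$$C^{-1}\sigma^{-(n-1)/2}\int_{\sqrt{\varepsilon/\sigma}}^1\frac{d\theta}\theta.$$

The caps cover the sphere, which proves the first assertion. For $b=0$, all caps in (4.1) have radius at most $\sqrt{12\varepsilon}$, which proves the second. □

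### 4.2. Perturbation of the Objective

Take $b=0$ and $\Omega=\{0\}\times(1/2-2\varepsilon)B$, with $\varepsilon\le1/8$. There is no $\varepsilon$-solution, so the algorithm must report infeasibility. It must therefore exclude all the points $(0,u/2)$ with $\|u\|=1$.

The preceding argument again gives a lower bound $C^{-1}\varepsilon^{-(n-1)/2}$. The objective plays no part in it, so perturbing the objective cannot give a result like Theorem 3.2.

REMARK. We do not claim that the exponents in Theorems 2.1 and 3.2 are optimal. We also have not shown that the expected number of subproblems is polylogarithmic in $1/\varepsilon$. Our bound holds in expectation for the certificate and in probability for the algorithm.
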